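\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textup{\textsc{a}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a Simpler Proof of the Approximation Equivalence between Ratio of Submodular (RS) and Difference of Submodular (DS) Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{perrault} showed that approximating a ratio $f/g$ within a factor $\alpha$ is equivalent to approximating the difference $f-g$ in the weak sense where $\alpha$ multiplies only $f$. Their proof uses one bisection for each direction and follows two invariants in each. We obtain both directions, under the same hypotheses and with the same number of oracle calls, from one loop that keeps only its best solution. The analysis is a single implication: an error above $\delta$ after a round forces an error above $2\delta$ before it. We also give a short proof of their \textsc{Greedy} guarantee for quasiconvex objectives $\Psi(f,g)$, using the monotonicity of one auxiliary set function and one integral.
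\end{abstract}

\section{Introduction}

Many selection problems in machine learning weigh a gain against a cost, both of which show diminishing returns. Let $[n]\triangleq\{1,\dots,n\}$. For a real function $f$ on the subsets of $[n]$, write $f(i|A)\triangleq f(A\cup\{i\})-f(A)$ for the \emph{marginal gain} of $i\notin A$. The function is \emph{monotone} if its marginal gains are non-negative, and \emph{submodular} if $f(i|A)\geq f(i|T)$ whenever $A\subseteq T$ and $i\notin T$ \citep{fujishige}.

\paragraph{The two optimization problems}
Let $f\geq0$ and $g>0$ be monotone and submodular. We do not require $f(\emptyset)=0$. The gain $f$ and the cost $g$ are commonly combined in one of two ways.

\begin{problem}[DS Optimization; \citealp{iyer}]
Maximize $f(S)-g(S)$ over $S\subseteq[n]$.
\end{problem}

\begin{problem}[RS Optimization; \citealp{bai}]
Maximize $f(S)/g(S)$ over $S\subseteq[n]$.
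\end{problem}

\paragraph{Applications}
The two papers just cited treat sensor placement and feature selection, among other examples. In influence maximization \citep{kempe}, $f$ counts the users reached from a seed set and $g$ is the price of the seeds. DS then asks for the largest profit, and RS for the largest return per unit spent.

\paragraph{Earlier work on the connection}
Optimizing $f/g$ by way of $f-\lambda g$ is classical \citep{dinkelbach,megiddo}. For ratios of linear functions, \citet{hashizume} and \citet{correa} allow the auxiliary problem to be solved approximately. \citet{perrault} proved an equivalence in both directions for general functions, and the idea of calling a ratio algorithm on the shifted pair $(f,g+c)$ is theirs. They also showed that the \textsc{GreedRatio} ordering of \citet{bai} serves every quasiconvex objective $\Psi(f,g)$ that is non-decreasing in $f$. For the difference with an additive cost, \citet{jin} later gave a sharper greedy bound. We know of no other proof of either theorem of \citet{perrault} in its full generality, so their proofs are our point of comparison.

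\paragraph{Contributions}
The statements below are those of \citet{perrault}, and our contribution lies in the proofs. Section~\ref{sec:eq} treats their main result, the equivalence. The original argument has two algorithms. Each maintains an interval, updates one endpoint or the other after a call, and needs an invariant for each endpoint. We use one algorithm with no interval. Arguing backwards from its output, we never have to analyze an unsuccessful call.

Section~\ref{sec:greedy} treats their greedy theorem. The original argument combines a chain of five inequalities, a discussion of the signs of the residuals $f(S^*)-f(S_k)$, and a telescoping product with a fractional last factor. We compare two values of a monotone set function and integrate once. Both of our proofs are self-contained, and the classical ideas behind them are credited in the respective sections. We do not revisit the remaining results of that paper (the modular case, knapsack constraints and hardness).

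\section{Approximability of differences and ratios over a general set}\label{sec:eq}

We adopt the framework of \citet{perrault}. Let $\cX$ be a set, $\cF$ a family of non-negative functions on $\cX$, and $\cG$ a family of positive functions on $\cX$. For $g\in\cG$, we assume that $tg\in\cG$ whenever $t>0$, and that $g+t\in\cG$ whenever $t\in\R$ and $g+t$ is positive. For an instance $(f,g)\in\cF\times\cG$, we assume that points $x_f\in\argmax_\cX f$ and $x_g\in\argmin_\cX g$ can be computed efficiently. RS and DS fit this framework with $x_f=[n]$ and $x_g=\emptyset$.

Fix $\alpha\in[0,1]$. On an instance $(f,g)$, the two approximation problems ask for $y\in\cX$ such that, for all $z\in\cX$,
\begin{align*}
&\text{($\alpha$-approximation of Difference)} & f(y)-g(y)&\geq \alpha f(z)-g(z),\\
&\text{($\alpha$-approximation of Ratio)} & f(y)/g(y)&\geq \alpha f(z)/g(z).
\end{align*}
As in \citet{perrault}, an \emph{FPTAS reduction} solves one of these problems up to an additive error $\eps>0$, with $\cO(\log(1/\eps))$ calls to an algorithm for the other.

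\subsection{One FPTAS for both directions}

For $b>0$, the inequality $a>b$ can be read as $a-b>0$ or as $a/b>1$. Hence an algorithm $\alg$ for \emph{either} problem has the following property on every instance $(f,h)\in\cF\times\cG$:
\begin{equation}\label{eq:gap}
\text{if $\alpha f(z)>h(z)$ for some $z$, then $y=\alg(f,h)$ satisfies $f(y)>h(y)$.}
\end{equation}
This is all we use about $\alg$. According to the problem we wish to solve, set
\[
\Psi(a,b)\triangleq a-b,\quad g_t\triangleq g+t
\qquad\text{or}\qquad
\Psi(a,b)\triangleq a/b,\quad g_t\triangleq tg.
\]
In both cases,
\begin{equation}\label{eq:level}
\Psi(a,g(x))>t\iff a>g_t(x).
\end{equation}
Let $v(x)\triangleq\Psi(f(x),g(x))$ be the objective, and let $K$ be the least non-negative integer with
\begin{equation}\label{eq:K}
2^K\eps\geq\Psi(\alpha f(x_f),g(x_g))-v(x_g).
\end{equation}
Algorithm~\ref{algo:improve} runs for $K$ rounds. In each one it asks $\alg$ to beat the current solution by $\delta$.

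\begin{algorithm}[ht]
\caption{\textsc{Improve}}\label{algo:improve}
\begin{algorithmic}
\STATE \textbf{Input}: $f,g,\Psi,\eps$.
\STATE $x\leftarrow x_g$.
\FOR{$\delta=2^{K-1}\eps,\dots,2\eps,\eps$}
\STATE $x\leftarrow$ whichever of $x$ and $\alg\big(f,g_{v(x)+\delta}\big)$ has the larger value of $v$.
\ENDFOR
\STATE \textbf{Output}: $x$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[\citealp{perrault}, Theorem 1]\label{thm:eq}
Each of the two $\alpha$-approximation problems has an FPTAS reduction to the other. More precisely, let $\alg$ solve either problem, and let $\Psi$ be the difference or the ratio. Then Algorithm~\ref{algo:improve} calls $\alg$ on $K$ instances in $\cF\times\cG$, and its output $x$ satisfies
\[
\forall z\in\cX,\qquad \Psi(f(x),g(x))\geq\Psi(\alpha f(z),g(z))-\eps.
\]
\end{thm}

Appendix~\ref{app:eq} contains the proof. If the output missed the guarantee, its error would double at each step back through the rounds, and would end up larger than \eqref{eq:K} allows. The right-hand side of \eqref{eq:K} is the initial interval length in the two bisections of \citet{perrault}, so the number of calls is exactly theirs.

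Property \eqref{eq:gap} is a relaxed decision procedure in the spirit of \citet{hochbaum}, and its contrapositive is derived separately in each half of the original proof. Seeking improvements of geometrically decreasing size is the scaling idea familiar from network flows \citep{edmonds}, a close relative of bisection.

\section{RS and DS through the \textsc{Greedy} path}\label{sec:greedy}

The \emph{curvature} \citep{conforti} of a monotone submodular function $g$ is
\[
c_g\triangleq1-\min_{i:\,g(i|\emptyset)>0}\frac{g(i|[n]\setminus\{i\})}{g(i|\emptyset)}\in[0,1],
\]
with $c_g\triangleq0$ if $g$ is constant. By submodularity, every marginal of $i$ lies between $(1-c_g)g(i|\emptyset)$ and $g(i|\emptyset)$. Therefore
\begin{equation}\label{eq:curv}
(1-c_g)\,g(i|A)\leq g(i|T)\qquad\text{whenever } i\notin A\cup T.
\end{equation}
This form of curvature appears in \citet[Section~8]{sviridenko}.

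Algorithm~\ref{algo:greedy} is the one studied by \citet{perrault}. In its selection rule, $a/0=+\infty$ for $a>0$, the quotient $0/0$ may be given any value, and ties are broken arbitrarily. The function $\Psi$ is now any function on $\R_+\times I$, where $I$ is an interval containing the values of $g$. It is \emph{quasiconvex} if its maximum on every segment is attained at an endpoint.

\begin{algorithm}[ht]
\caption{$\Psi$-\textsc{Greedy} \citep{perrault}}\label{algo:greedy}
\begin{algorithmic}
\STATE \textbf{Input}: $f,g,\Psi$.
\STATE $S_0\leftarrow\emptyset$.
\FOR{$k=1,\dots,n$}
\STATE $S_k\leftarrow S_{k-1}\cup\{i_k\}$, where $i_k\notin S_{k-1}$ maximizes $f(i|S_{k-1})/g(i|S_{k-1})$.
\ENDFOR
\STATE \textbf{Output}: a set $S\in\{S_0,\dots,S_n\}$ maximizing $\Psi(f(S),g(S))$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[\citealp{perrault}, Theorem 2]\label{thm:greedy}
Let $f$ and $g$ be non-negative, monotone and submodular. Let $\Psi$ be quasiconvex and non-decreasing in its first argument. Then the output $S$ of Algorithm~\ref{algo:greedy} satisfies
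\[
\forall S^*\subseteq[n],\qquad
\Psi(f(S),g(S))\geq\Psi\big((1-e^{c_g-1})f(S^*),\,g(S^*)\big).
\]
\end{thm}

Taking $\Psi$ to be the difference or the ratio solves the two problems of Section~\ref{sec:eq} with $\alpha=1-e^{c_g-1}$.

The proof, in Appendix~\ref{app:greedy}, joins the points $(f(S_k),g(S_k))$ into a polygonal path. It bounds the price paid along this path for a unit of gain, and integrates that price up to the gain $(1-e^{c_g-1})f(S^*)$. Pricing units of gain is the method used for greedy covering by \citet{chvatal} and \citet{wolsey}. Piecewise linear interpolation of a greedy run, with a differential inequality, is used for additive costs by \citet{yaroslavtsev} and \citet{feldman}. Because we integrate over gain, we never divide by $g(S^*)-g(\emptyset)$, which may be zero.

\section{Conclusion}

Algorithms for the ratio and for the weak difference share property \eqref{eq:gap}, and one loop turns that property into an approximation of either objective. This proves their equivalence. The greedy guarantee holds because the greedy path contains a point with the cost of $S^*$ and at least a $1-e^{c_g-1}$ fraction of its gain. It would be interesting to find equally short arguments for objectives built from three or more submodular functions.

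\appendix

\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

\begin{proof}
Since $v(x)$ never decreases, every target $t=v(x)+\delta$ exceeds $v(x_g)$. This gives $t>0$ for the ratio, and $g+t\geq g(x_g)+t>f(x_g)\geq0$ for the difference. So $g_t\in\cG$ in every call.

Fix $z\in\cX$, put $w\triangleq\Psi(\alpha f(z),g(z))$, and call $w-v(x)$ the \emph{error} of $x$. Suppose that the round with step $\delta$ takes $x$ to a point $x^+$ of error above $\delta$. Then
\[
w>v(x^+)+\delta\geq v(x)+\delta=t,
\]
so $\alpha f(z)>g_t(z)$ by \eqref{eq:level}. By \eqref{eq:gap}, the answer $y$ of $\alg$ satisfies $f(y)>g_t(y)$, that is, $v(y)>t$. As $v(x^+)\geq v(y)$, we get
\[
w>v(x^+)+\delta>t+\delta=v(x)+2\delta.
\]
Thus an error above $\delta$ after the round forces an error above $2\delta$ before it. Going back through the $K$ rounds, a final error above $\eps$ would give $w-v(x_g)>2^K\eps$. This contradicts \eqref{eq:K}, because $w\leq\Psi(\alpha f(x_f),g(x_g))$.
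\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{proof}
Put $\gamma\triangleq1-c_g$, $\beta\triangleq1-e^{-\gamma}$, $f^*\triangleq f(S^*)$ and $B\triangleq g(S^*)-g(\emptyset)\geq0$. Let $F,G:[0,n]\to\R_+$ interpolate linearly between the values $F(k)=f(S_k)$ and $G(k)=g(S_k)$. Both are non-decreasing. We first show that, at non-integer times,
\begin{equation}\label{eq:price}
\gamma\,(f^*-F)\,G'\leq B\,F'.
\end{equation}
Consider the interval $(k-1,k)$ and write $A\triangleq S_{k-1}$. If $G'=0$ there, \eqref{eq:price} is clear. Otherwise let $\rho\triangleq F'/G'$, the ratio selected at step $k$. The set function $T\mapsto\rho\,g(T)-\gamma f(A\cup T)$ is monotone. Indeed, adding an element of $A$ leaves its second term unchanged, and for $i\notin A\cup T$, submodularity, the greedy rule and \eqref{eq:curv} give
\[
\gamma f(i|A\cup T)\leq\gamma f(i|A)\leq\gamma\rho\,g(i|A)\leq\rho\,g(i|T).
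\]
Comparing its values at $\emptyset$ and $S^*$ yields $\rho B\geq\gamma\big(f(A\cup S^*)-f(A)\big)\geq\gamma(f^*-F)$, which is \eqref{eq:price}.

Since $F(n)\geq f^*$, there is a first time $\tau$ with $F(\tau)\geq\beta f^*$. We claim that $G(\tau)-G(0)\leq B$. This is clear if $\tau=0$. Otherwise $F(\tau)=\beta f^*>F(0)\geq0$, so $\gamma>0$ and $F<f^*$ on $[0,\tau]$, and \eqref{eq:price} gives
\[
G(\tau)-G(0)\leq\frac B\gamma\int_0^\tau\frac{F'(s)}{f^*-F(s)}\,ds
=\frac B\gamma\ln\frac{f^*-F(0)}{(1-\beta)f^*}
\leq\frac B\gamma\ln\frac1{1-\beta}=B.
\]
Hence $G(\tau)\leq g(S^*)\leq G(n)$, and some $s\geq\tau$ has $G(s)=g(S^*)$. The point $(F(s),G(s))$ lies on a segment between two consecutive points $(f(S_k),g(S_k))$, and $F(s)\geq\beta f^*$. The two assumptions on $\Psi$ now give
\[
\Psi(\beta f^*,g(S^*))\leq\Psi(F(s),G(s))\leq\max_{0\leq k\leq n}\Psi(f(S_k),g(S_k))=\Psi(f(S),g(S)).\qedhere
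\]
\end{proof}

\begin{remark}
For $\gamma>0$, the bound $G(\tau)-G(0)\leq\frac B\gamma\ln\frac1{1-\beta}$ holds for any choice of $\beta\in[0,1)$. Let $\Psi$ be the difference and let $g$ be additive, so that $\gamma=1$ and $g(\emptyset)=0$. If $0<g(S^*)\leq f(S^*)$, choosing $\beta=1-g(S^*)/f(S^*)$ gives
\[
f(S)-g(S)\geq F(\tau)-G(\tau)\geq f(S^*)-g(S^*)-g(S^*)\ln\frac{f(S^*)}{g(S^*)}.
\]
So the same integral also recovers the guarantee of \citet{jin}.
\end{remark}

\end{document}
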